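\documentclass[11pt]{article}
\usepackage{fullpage,indentfirst}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{The Complexity of Regularized ReLU Network Training:\\
A Short Proof via Cone Projections and Gaussian Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Pilanci classified the approximability of training a two-layer ReLU network with weight decay. We give a short proof of their main theorem that works directly with the weights and treats all losses at once. Hardness follows from an explicit reduction with one linear equation per 3-SAT clause. Orthogonal separable data are handled by projecting each neuron onto a cone. For negatively correlated data, we optimize over the Gram matrix of the weights and sample neurons from the Gaussian distribution with that covariance. This gives a ReLU network with relative error $\sqrt{\pi/2}-1$. The original bound for general datasets is printed with a reversed inequality in its hypothesis. We prove the corrected bound, and we show that the printed one would imply $\mathsf{P}=\mathsf{NP}$.
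\end{abstract}

\noindent\textbf{Keywords:} Neural networks, semidefinite programming, randomized rounding, NP-hardness

\section{Introduction}

Training a wide two-layer ReLU network with weight decay is equivalent to a convex program, but that program can be exponentially large \cite{PE}. Convexity therefore leaves open how well the optimum can be approximated in polynomial time. Wang and Pilanci \cite{WP} addressed this question with a hardness result and with algorithms for three classes of datasets.

Their proof runs through the dual problem. It expresses the dual constraint as a Hausdorff distance between zonotopes, relaxes it by Nesterov's $\pi/2$ theorem, and uses a semidefinite program as a separation oracle. Recovering a network then takes complementary slackness, a minimax exchange, a concentration bound with data-dependent constants, and a second convex program. We replace these steps by three elementary observations.

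\begin{itemize}
\item If the samples are the columns of a projection matrix and their negatives, the optimal value detects whether the range of the projection contains a sign vector. This gives hardness.
\item Projecting a neuron onto the cone generated by one class does not increase its norm or decrease its output on that class. Under negative correlation, it also makes the neuron vanish on the other class. This separates the two classes.
\item By Cauchy--Schwarz, a network with positive output weights is bounded above by a concave function of the Gram matrix of its weights. A suitably signed Gaussian neuron has exactly this function as its mean. This gives the factor $\sqrt{\pi/2}$.
\end{itemize}

Strong duality is needed only for general datasets, where the hypothesis itself refers to a dual optimum.

\subsection{Related work}

The closest work is \cite{WP}, and we know of no other proof of its main theorem. We use none of its lemmas, although the comparison of the two classes in Section~\ref{sec:geo} follows its idea. Bach \cite{Bach} related the choice of a single neuron to zonotopes and studied semidefinite relaxations of that choice. Kim and Pilanci \cite{KP} obtain an $O(\sqrt{\log n})$ approximation for the squared loss on Gaussian data. Prakhya, Birdal and Yurtsever \cite{PBY} relax a lifted form of the training problem to a semidefinite program. The two-neuron structure for orthogonal separable data appears in \cite{PL,LLWA}.

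Several of our tools come from other settings. The Gaussian moment identities in Section~\ref{sec:neg} are those behind the little Grothendieck inequality; see \cite{Rietz,AN}. Benedetto Proen\c{c}a, de Carli Silva, Sato and Tun\c{c}el \cite{BCST1,BCST2} build fractional covers by repeating Goemans--Williamson rounding \cite{GW}, after perturbing the semidefinite solution so that few samples suffice. Our sampling step has the same design. Hardness proofs based on projecting onto a subspace that encodes constraints appear in \cite{BRS,BGGLT}. In Section~\ref{sec:printed}, the link between coloring and training goes back to \cite{BR}. Testing several linear equations through the values of one polynomial is a device from \cite{ABSS}.

\subsection{Overview of our results}

The data are nonzero vectors $x_1,\dots,x_n\in\R^d$ with labels $y_i\in\{-1,1\}$, and $\|\cdot\|$ is the Euclidean norm. A network of arbitrary finite width and its weight decay are
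\[
f(x)=\sum_j \alpha_j(u_j^Tx)_+,\qquad R(f)=\frac12\sum_j\big(\|u_j\|^2+\alpha_j^2\big).
\]
A \emph{loss} is a closed proper convex nonincreasing function $\ell:\R\to(-\infty,\infty]$. For $\lambda\ge0$ put $g(\lambda)=\inf_z(\ell(z)+\lambda z)$. Then $g$ is concave and $\ell(z)=\sup_{\lambda\ge0}(g(\lambda)-\lambda z)$. Given $\beta>0$, the training problem is
\begin{equation}\label{eq:primal}
P=\inf_f J(f),\qquad J(f)=\sum_{i=1}^n\ell\big(y_if(x_i)\big)+\beta R(f).
\end{equation}
This includes the three problems of \cite{WP}. The hinge loss has $g(\lambda)=\lambda$ on $[0,1]$. The max-margin problem has $\ell=0$ on $[1,\infty)$ and $\ell=\infty$ elsewhere, so $g(\lambda)=\lambda$ and $\beta$ only rescales the objective. For a relative error $\epsilon$, we consider two tasks.
\begin{itemize}
\item \texttt{Approx-Value}: find a number $p$ with $P\le p\le(1+\epsilon)P$.
\item \texttt{Approx-Primal}: find such a $p$ together with a network $f$ satisfying $J(f)=p$.
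\end{itemize}
The data and $\beta$ are rational, and the loss is fixed. For the algorithms, the loss must be computable: we assume a polynomial-time weak membership test for its epigraph.

A dataset has \emph{negative correlation} if $x_i^Tx_j\le0$ whenever $y_i\ne y_j$. It is \emph{orthogonal separable} if, in addition, $x_i^Tx_j\ge0$ whenever $y_i=y_j$. Throughout, $\kappa=\sqrt{\pi/2}$.

\begin{theorem}[main results]\label{thm:main}
In parts (ii)--(iv), let $\ell$ be any nonnegative loss.
\begin{itemize}
\item[(i)] Let $\ell$ be the max-margin loss, the hinge loss, or a loss with $\ell(0)>0$ and $g(a\lambda)\ge ag(\lambda)$ for all $a>1$ and $\lambda\ge0$. For $\epsilon\le\sqrt{84/83}-1$, both tasks are NP-hard, even when $y=\one$.
\item[(ii)] On orthogonal separable data, \texttt{Approx-Primal} has a polynomial-time algorithm for every $\epsilon>0$.
\item[(iii)] On data with negative correlation, \texttt{Approx-Primal} with $\epsilon=\kappa-1$ can be solved with probability at least $1-\delta$, in time polynomial in the input size and $\log(1/\delta)$.
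\item[(iv)] Given $c\in(0,1)$ with $\min\{c^*,1/c^*\}\le c$, where $c^*$ is the geometric ratio of Definition~\ref{def:ratio}, \texttt{Approx-Value} with $\epsilon=\kappa/(1-c)-1$ can be solved in polynomial time.
\end{itemize}
\end{theorem}

The four parts follow from Theorems~\ref{thm:hard}, \ref{thm:ortho}, \ref{thm:neg} and~\ref{thm:geo}. The statement differs from the one printed in \cite{WP} in three ways.

\emph{General losses.} In (iii) and (iv), \cite{WP} assumes $g(a\lambda)\ge Cag(\lambda)$ for $a\in(0,1]$ and loses a factor $1/C\ge1$. That assumption forces $\ell\ge0$: fix $\lambda$ with $g(\lambda)$ finite and let $a\to0$ in $\ell(z)\ge a(Cg(\lambda)-\lambda z)$. So we cover all these losses, without the factor $1/C$. Our algorithm in (iii) also returns an ordinary ReLU network, where that of \cite{WP} returns a gated one.

\emph{Degenerate losses.} The sign conditions in (i) and (ii) are not stated in \cite{WP}. If $\ell(0)\le0$, then either the zero network is optimal or $P<0$, and in the latter case no admissible $p$ exists for $\epsilon>0$. In (ii), our reduction to convex programs is exact for every loss. We use $\ell\ge0$ only to solve those programs to a relative error.

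\emph{The hypothesis of (iv).} It is printed in \cite{WP} as $c\le\min\{c^*,1/c^*\}$. The argument in Appendix~E.1 there uses $1/(c^*-1)\le1/(c^{-1}-1)$ for $c^*>1$, which is our hypothesis. The two versions agree at $c=\min\{c^*,1/c^*\}$. We do not prove the printed version, because it is false unless $\mathsf{P}=\mathsf{NP}$ (Proposition~\ref{prop:printed}). That proposition is not used in the proof of Theorem~\ref{thm:main}.

\section{Convex duality and one-class problems}\label{sec:dual}

Replacing $(u_j,\alpha_j)$ by $(tu_j,\alpha_j/t)$ with $t>0$ does not change the function $f$. The best choice of $t$ makes the neuron cost $|\alpha_j|\|u_j\|$. As usual \cite{NTS}, we may therefore write
\[
f(x)=\sum_j\pm(w_j^Tx)_+,\qquad R(f)=\sum_j\|w_j\|.
\]
Call a network \emph{positive} if all its signs are $+$. For $s\in\{+,-\}$, let $I_s$ index the samples with label $s$. The \emph{one-class problem} is
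\[
P_s=\inf_{\phi\text{ positive}}J_s(\phi),\qquad J_s(\phi)=\sum_{i\in I_s}\ell(\phi(x_i))+\beta R(\phi).
\]
For $\lambda\in\R^n$ with $\lambda\ge0$, define
\begin{equation}\label{eq:H}
H_s(\lambda)=\max_{\|u\|\le1}\sum_{i\in I_s}\lambda_i(u^Tx_i)_+=\max_{S\subseteq I_s}\Big\|\sum_{i\in S}\lambda_ix_i\Big\|.
\end{equation}

The first lemma supplies lower bounds on every dataset.

\begin{lemma}\label{lem:lower}
We have $P\ge P_++P_-$. If $\lambda\ge0$ and $H_s(\lambda)\le\beta$, then $P_s\ge\sum_{i\in I_s}g(\lambda_i)$.
\end{lemma}

The second lemma combines two one-class networks. For a positive network $\phi_s$ assigned to class $s$, let $\bar\phi_s$ be obtained by replacing each weight $w$ by its Euclidean projection $\bar w$ onto
\[
\mathcal K_s=\Big\{\sum_{i\in I_s}\theta_ix_i:\theta\ge0\Big\}.
\]
Each projection is a convex quadratic program, which can be solved exactly in polynomial time \cite{KTK}.

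\begin{lemma}\label{lem:proj}
We have $R(\bar\phi_s)\le R(\phi_s)$, and $\bar\phi_s(x_i)\ge\phi_s(x_i)$ for $i\in I_s$. Under negative correlation,
\[
J(\bar\phi_+-\bar\phi_-)\le J_+(\phi_+)+J_-(\phi_-),
\]
and hence $P=P_++P_-$.
\end{lemma}

Section~\ref{sec:geo} also needs the known absence of a duality gap \cite{PE}. For $\ell\ge0$,
\begin{equation}\label{eq:dual}
P=\sup\Big\{\sum_{i=1}^ng(\lambda_i):\ \lambda\ge0,\ \max_{\|u\|\le1}\Big|\sum_{i=1}^ny_i\lambda_i(u^Tx_i)_+\Big|\le\beta\Big\}.
\end{equation}
Both lemmas and \eqref{eq:dual} are proved in Appendix~\ref{app:dual}.

\section{Connections to satisfiability}\label{sec:hard}

Encode true by $1$ and false by $-1$. A clause with literal values $l_1,l_2,l_3$ is satisfied exactly when $l_1+l_2+l_3-1\in\{-2,0,2\}$, that is, when this number is a sum of two signs. We use this to turn a formula into a subspace.

Take a formula with $L$ clauses of three literals each. Introduce a real parameter $z_k$ for each variable, a real parameter $\xi_j$ for each clause, and one more parameter $z_0$. Give variable $k$ the value $z_k$ and its negation the value $-z_k$. If clause $j$ has literal values $l_1,l_2,l_3$, assign it the block
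\begin{equation}\label{eq:block}
\big(l_1,\ l_2,\ l_3,\ -z_0,\ \xi_j,\ l_1+l_2+l_3-z_0-\xi_j\big)\in\R^6.
\end{equation}
The first four entries have the same sum as the last two. As the parameters vary, the concatenated blocks form a subspace $V\subseteq\R^N$, where $N=6L$.

\begin{lemma}\label{lem:subspace}
If the formula is satisfiable, then $V$ contains a vector in $\{-1,1\}^N$. If every assignment violates at least $L/9$ clauses, then $\|v\|_1\le\sqrt{80N/81}\,\|v\|$ for all $v\in V$.
\end{lemma}

\subsection{Negative result}

\begin{theorem}\label{thm:hard}
For the losses in Theorem~\ref{thm:main}(i) and every fixed $\epsilon<\sqrt{81/80}-1$, \texttt{Approx-Value} is NP-hard on datasets with $y=\one$.
\end{theorem}

Since $84/83<81/80$, this gives part (i). Where \cite{WP} invokes the inapproximability of Max-Cut, we use that of 3-SAT. H{\aa}stad \cite{Has} proved that, for each $\gamma>0$, it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which no assignment satisfies more than a $7/8+\gamma$ fraction of the clauses. In particular, the two cases of Lemma~\ref{lem:subspace} are NP-hard to distinguish.

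\begin{proof}
Put $a=\sqrt{81/80}$ and fix a rational $b>0$ with
\begin{equation}\label{eq:b}
g(ab)\ge ag(b)>0.
\end{equation}
For the max-margin and hinge losses, take $b=1/2$. For the other losses, $\sup g=\ell(0)>0$, while $g(0)\ge ag(0)$ gives $g(0)\le0$. So $g(\lambda)>0$ for some $\lambda>0$, and every rational $b>\lambda$ satisfies \eqref{eq:b}.

By repeating every clause $6L$ times, we may assume that $N$ is a square. Let $\Pi$ be the orthogonal projection onto $V$, a rational matrix computable in polynomial time. Take the $n=2N$ samples $\pm\Pi e_1,\dots,\pm\Pi e_N$, all with label $1$, and set $\beta=b\sqrt N$. The samples are nonzero because no entry of \eqref{eq:block} vanishes identically.

In the first case of Lemma~\ref{lem:subspace}, let $v\in V$ be a sign vector. For $t\ge0$, the network $(tv^Tx)_++(-tv^Tx)_+$ equals $t$ on every sample and has $R=2t\sqrt N$. Hence
\[
P\le n\inf_{t\ge0}\big(\ell(t)+bt\big)=ng(b).
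\]
The equality holds because $\ell(t)+bt\ge\ell(t)+abt\ge g(ab)>g(b)$ for $t<0$.

In the second case, $H_+(ab\one)=ab\max_{\|u\|\le1}\|\Pi u\|_1\le\beta$. Since $P_-=0$, Lemma~\ref{lem:lower} gives
\[
P\ge ng(ab)\ge a\cdot ng(b).
\]
Comparing $p/n$ with a fixed rational number between $(1+\epsilon)g(b)$ and $ag(b)$ decides which case holds.
\end{proof}

\begin{remark}
A deeper starting point gives the optimal constant. For each $\gamma>0$, \cite[Theorem~3.1]{BGGLT}, building on \cite{BRS}, maps a formula in polynomial time to a symmetric $N\times N$ matrix $A$. This matrix fixes a sign vector if the formula is satisfiable, and otherwise $\|Au\|_1\le(1/\kappa+\gamma)\sqrt N\|u\|$ for all $u$. Use a direct sum of $N$ copies of $A$ in place of $\Pi$. The same proof then gives hardness for every $\epsilon<\kappa-1$, which matches Theorem~\ref{thm:main}(iii).
\end{remark}

\section{Exact solution for orthogonal separable datasets}\label{sec:ortho}

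On these datasets, one neuron per class is enough.

\begin{theorem}\label{thm:ortho}
For orthogonal separable data and any loss, $P=P_++P_-$ and
\begin{equation}\label{eq:linear}
P_s=\inf_{u\in\R^d}\ \sum_{i\in I_s}\ell(u^Tx_i)+\beta\|u\|.
\end{equation}
If $\ell\ge0$, a two-neuron network with $J(f)\le(1+\epsilon)P$ can be found in time polynomial in the input size and $\log(1/\epsilon)$.
\end{theorem}

The running time comes from a routine use of the ellipsoid method, which we record once for this section and the next.

\begin{lemma}\label{lem:solve}
Let $\ell\ge0$. Program \eqref{eq:linear} on orthogonal separable data, and program \eqref{eq:sdp} below on any data, can be solved within a factor $1+\eta$ in time polynomial in the input size and $\log(1/\eta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ortho}]
Lemma~\ref{lem:proj} gives $P=P_++P_-$. The inequality $\le$ in \eqref{eq:linear} follows from $(u^Tx)_+\ge u^Tx$. For the converse, take a positive network $\phi$ with weights $w_j$, and put $u=\sum_j\bar w_j$. Every vector in $\mathcal K_s$ has a nonnegative inner product with every sample of class $s$. So Lemma~\ref{lem:proj} gives
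\[
u^Tx_i=\bar\phi(x_i)\ge\phi(x_i)\quad(i\in I_s),\qquad \|u\|\le R(\bar\phi)\le R(\phi).
\]
This proves \eqref{eq:linear}. Finally, let $u_+$ and $u_-$ solve \eqref{eq:linear} within a factor $1+\epsilon$. By Lemma~\ref{lem:proj}, the network $(\bar u_+^Tx)_+-(\bar u_-^Tx)_+$ has objective at most $(1+\epsilon)P$.
\end{proof}

\section{Approximation within $\sqrt{\pi/2}$ under negative correlation}\label{sec:neg}

\begin{theorem}\label{thm:neg}
Let $\ell\ge0$ and let the data have negative correlation. In time polynomial in the input size and $\log(1/\delta)$, one can find a ReLU network that satisfies $J(f)\le\kappa P$ with probability at least $1-\delta$.
\end{theorem}

By Lemma~\ref{lem:proj}, it suffices to approximate the one-class problems. This step needs no assumption on the data. For
\[
Z=\begin{pmatrix}r&\mu^T\\ \mu&A\end{pmatrix}\succeq0,\qquad r\in\R,\quad\mu\in\R^d,\quad A\in\R^{d\times d},
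\]
define
\[
F_Z(x)=\frac12\Big(\mu^Tx+\sqrt{r\,x^TAx}\Big).
\]
This is concave in $Z$, because the geometric mean is concave. Hence
\begin{equation}\label{eq:sdp}
Q_s=\min_{Z\succeq0}\Phi_s(Z),\qquad\Phi_s(Z)=\sum_{i\in I_s}\ell\big(F_Z(x_i)\big)+\frac\beta2\tr Z,
\end{equation}
is a convex program. It is a relaxation of the one-class problem. Indeed, write a positive network in the original form $\phi(x)=\sum_j\alpha_j(u_j^Tx)_+$ with $\alpha_j\ge0$, and let $Z=\sum_j\binom{\alpha_j}{u_j}\binom{\alpha_j}{u_j}^T$. Then $R(\phi)=\frac12\tr Z$, and Cauchy--Schwarz gives
\[
\phi(x)=\frac12\Big(\sum_j\alpha_ju_j^Tx+\sum_j\alpha_j|u_j^Tx|\Big)\le F_Z(x).
\]
Therefore $Q_s\le P_s$.

\subsection{From the relaxation to a network}

Suppose that $r>0$. Draw $(\zeta,h)\sim\mathcal N(0,Z)$, with $\zeta\in\R$ and $h\in\R^d$, and set
\begin{equation}\label{eq:neuron}
w=\kappa\sqrt r\,\sign(\zeta)\,h.
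\end{equation}
A centered Gaussian variable with variance $\sigma^2$ has mean absolute value $\sigma/\kappa$. Since $\E[h\mid\zeta]=\zeta\mu/r$, this gives $\E w=\mu$. It also gives $\E|w^Tx|=\sqrt{r\,x^TAx}$. Consequently,
\begin{equation}\label{eq:moments}
\E(w^Tx)_+=F_Z(x),\qquad\E(w^Tx)^2=\kappa^2r\,x^TAx,\qquad\E\|w\|^2=\kappa^2r\tr A.
\end{equation}
So the random neuron reproduces $F_Z$ on average, and its expected cost is at most $\kappa\sqrt{r\tr A}\le\kappa\cdot\frac12\tr Z$.

It remains to pass to finitely many neurons. The sampling error is paid for by the following gap in Jensen's inequality. By appending zero coordinates to the data we may assume $d\ge4$, and we put $\eta=1/(32d)$.

\begin{lemma}\label{lem:jensen}
Every centered Gaussian vector $h\in\R^d$ satisfies $\E\|h\|\le(1-4\eta)(\E\|h\|^2)^{1/2}$.
\end{lemma}

\begin{proposition}\label{prop:round}
Let $\ell\ge0$. Given $Z\succeq0$, one can sample a positive network $\phi$ with at most $k=20n/\eta^2$ neurons such that $J_s(\phi)\le(1-2\eta)\kappa\,\Phi_s(Z)$ with probability at least $1/2$.
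\end{proposition}

\begin{proof}
If $r=0$, then $F_Z=0$ and we take $\phi=0$. Otherwise put $T=\frac12\tr Z$ and $\sigma_i=\sqrt{r\,x_i^TAx_i}$. Let $Z'\succeq Z$ be obtained by replacing $r$ with $(1+\eta)^2r$. Draw $w_1,\dots,w_k$ independently by applying \eqref{eq:neuron} to $Z'$, and let
\[
\phi(x)=\frac1k\sum_{j=1}^k(w_j^Tx)_+.
\]
By \eqref{eq:moments}, Lemma~\ref{lem:jensen} and $\kappa^2(1+\eta)^2\le2$,
\begin{align*}
\E\phi(x_i)&=F_Z(x_i)+\eta\sigma_i/2,&\operatorname{Var}\phi(x_i)&\le2\sigma_i^2/k,\\
\E R(\phi)&\le(1-4\eta)(1+\eta)\kappa T\le(1-3\eta)\kappa T,&\operatorname{Var}R(\phi)&\le2T^2/k.
\end{align*}
Chebyshev's inequality and a union bound show that, except with probability at most $(8n+2)/(k\eta^2)\le1/2$,
\[
\phi(x_i)\ge F_Z(x_i)\quad\text{for all }i,\qquad R(\phi)\le(1-2\eta)\kappa T.
\]
The claim follows because $\ell$ is nonincreasing and nonnegative, and $(1-2\eta)\kappa\ge1$.
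\end{proof}

Use Lemma~\ref{lem:solve} to find $Z_s$ with $\Phi_s(Z_s)\le(1+\eta)Q_s$, and set $q_s=(1-2\eta)\kappa\,\Phi_s(Z_s)$. Proposition~\ref{prop:round} and $Q_s\le P_s$ show that, on every dataset,
\begin{equation}\label{eq:q}
P_s\le q_s\le(1-\eta)\kappa P_s.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
For each class, apply Proposition~\ref{prop:round} to $Z_s$ independently $\lceil\log_2(2/\delta)\rceil$ times and keep the best network $\phi_s$. With probability at least $1-\delta$, we have $J_s(\phi_s)\le q_s$ for both classes. By Lemma~\ref{lem:proj} and \eqref{eq:q},
\[
J(\bar\phi_+-\bar\phi_-)\le q_++q_-\le(1-\eta)\kappa P.
\]
Appendix~\ref{app:bits} checks that polynomially many bits of precision suffice.
\end{proof}

If desired, the width can be reduced to $n$. Reweight the neurons by nonnegative coefficients, and minimize $R$ while keeping the $n$ outputs fixed. This is a linear program, and a basic optimal solution has at most $n$ nonzero coefficients.

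\section{Approximation for general datasets}\label{sec:geo}

Without negative correlation, $P$ can exceed $P_++P_-$. The following quantity from \cite{WP} controls the excess.

\begin{definition}[Geometric ratio]\label{def:ratio}
For an optimal solution $\lambda^*$ of \eqref{eq:dual}, set $c^*=H_+(\lambda^*)/H_-(\lambda^*)$, with $H_s$ as in \eqref{eq:H}.
\end{definition}

\begin{theorem}\label{thm:geo}
Let $\ell\ge0$ and $\min\{c^*,1/c^*\}\le c<1$. Then $p=(q_++q_-)/(1-c)$, which is computed deterministically in polynomial time, satisfies $P\le p\le\kappa P/(1-c)$.
\end{theorem}

\begin{proof}
Write $H_s=H_s(\lambda^*)$. By the constraint in \eqref{eq:dual}, $H_+$ and $H_-$ are the maxima of two functions that differ by at most $\beta$ on the unit ball. Thus
\begin{equation}\label{eq:close}
|H_+-H_-|\le\beta.
\end{equation}
The hypothesis says that $\min_sH_s\le c\max_sH_s$, so $(1-c)\max_sH_s\le\beta$. Lemma~\ref{lem:lower} therefore applies to $(1-c)\lambda^*$ for both classes. Since $g$ is concave and $g(0)=\inf\ell\ge0$,
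\[
P\ge P_++P_-\ge\sum_ig\big((1-c)\lambda_i^*\big)\ge(1-c)\sum_ig(\lambda_i^*)=(1-c)P.
\]
Combining this with \eqref{eq:q} proves the claim.
\end{proof}

All four parts of Theorem~\ref{thm:main} are now established.

\subsection{Why the printed hypothesis must be reversed}\label{sec:printed}

With $c=1/2$, the printed form of part (iv) would approximate $P$ within a factor $2\kappa$ whenever $1/2\le c^*\le2$. In fact, no constant factor is possible on these datasets unless $\mathsf{P}=\mathsf{NP}$.

\begin{proposition}\label{prop:printed}
From a graph with $N\ge2$ vertices and chromatic number $\chi$, one can construct in polynomial time a max-margin instance with $\beta=1$ and $n=3N^3$ such that
\[
\chi/\ln N\le P\le17\chi,
\]
and $1/2\le c^*\le2$ for every dual optimum. Consequently, for each fixed $\gamma\in(0,1/3)$, it is NP-hard to approximate $P$ within a factor $n^{1/3-\gamma}$ on such instances.
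\end{proposition}

The last sentence follows from Zuckerman's theorem \cite{Zuc} that, for each $\gamma>0$, approximating $\chi$ within a factor $N^{1-\gamma}$ is NP-hard. The construction is in Appendix~\ref{app:geo}.

\section{Conclusion}

The classification of Wang and Pilanci rests on the one-class problem. An explicit reduction from 3-SAT shows that this problem is hard, and Gaussian sampling from one convex program approximates it within $\sqrt{\pi/2}$. The assumptions on the dataset determine how well the two one-class problems describe the full problem. The description is exact under negative correlation, and it loses at most a factor $1/(1-c)$ under the geometric hypothesis. For unrestricted labels, even an approximation within $n^{1/3-\gamma}$ is NP-hard.

\appendix

\section{Proofs in Section~\ref{sec:dual}}\label{app:dual}

\subsection{Proof of Lemma~\ref{lem:lower}}

Group the neurons of $f$ by sign, so that $f=\phi_+-\phi_-$ and $R(f)=R(\phi_+)+R(\phi_-)$. For $i\in I_s$ we have $y_if(x_i)\le\phi_s(x_i)$. Hence $J(f)\ge J_+(\phi_+)+J_-(\phi_-)$, which proves the first claim. For the second, every positive network $\phi$ satisfies
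\[
\sum_{i\in I_s}\ell(\phi(x_i))\ge\sum_{i\in I_s}\big(g(\lambda_i)-\lambda_i\phi(x_i)\big)\ge\sum_{i\in I_s}g(\lambda_i)-H_s(\lambda)R(\phi).
\]
Adding $\beta R(\phi)$ gives the result.\qed

\subsection{Proof of Lemma~\ref{lem:proj}}

Projection onto $\mathcal K_s$ is nonexpansive and fixes $0$, so $\|\bar w\|\le\|w\|$. Let $i\in I_s$. Since $\bar w+x_i\in\mathcal K_s$, the optimality of $\bar w$ gives $(w-\bar w)^Tx_i\le0$. This proves the first two claims.

Under negative correlation, $\bar w\in\mathcal K_s$ implies $\bar w^Tx_i\le0$ for $i\notin I_s$. So $\bar\phi_s$ vanishes on the other class. For $f=\bar\phi_+-\bar\phi_-$ and $i\in I_s$, it follows that $y_if(x_i)=\bar\phi_s(x_i)\ge\phi_s(x_i)$. This gives the bound on $J(f)$, and Lemma~\ref{lem:lower} then gives $P=P_++P_-$.\qed

\subsection{Proof of \eqref{eq:dual}}

Let $X$ have rows $x_i^T$, and let $B$ be the convex hull of the compact set $\{\pm\diag(y)(Xu)_+:\|u\|\le1\}$. The least value of $R$ among networks with margin vector $z=(y_if(x_i))_i$ is the gauge $\gamma_B(z)$. Thus
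\[
P=\inf_z\ \sum_i\ell(z_i)+\beta\gamma_B(z).
\]
The conjugate of $\beta\gamma_B$ is the indicator of the set cut out by the last constraint in \eqref{eq:dual}. This set is a neighborhood of $0$, and $g(0)$ is finite. So the relative interiors of the two dual domains meet, and Fenchel's duality theorem \cite[Theorem~31.1]{Roc} gives \eqref{eq:dual}.\qed

\section{Proofs in Section~\ref{sec:hard}}

\subsection{Proof of Lemma~\ref{lem:subspace}}

Given a satisfying assignment $z_k\in\{-1,1\}$, put $z_0=1$. In each clause, write $l_1+l_2+l_3-1$ as a sum of two signs and let $\xi_j$ be one of them. All entries of \eqref{eq:block} are then signs.

For the second claim, take $v\in V\setminus\{0\}$. Replacing $v$ by $-v$ if necessary, assume that its parameters have $z_0\ge0$. Declare variable $k$ true when $z_k>0$. In the block $(v_1,\dots,v_6)$ of a violated clause, the first four entries are nonpositive. Hence $|v_1|+\dots+|v_4|\le|v_5|+|v_6|$, that is,
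\[
\sum_{i=1}^4(1-|v_i|)+\sum_{i=5}^6(|v_i|-1)\ge2.
\]
By Cauchy--Schwarz, $\sum_{i=1}^6(|v_i|-1)^2\ge2/3$. There are at least $L/9$ such blocks, so
\[
\|v\|^2-2\|v\|_1+N=\sum_{i=1}^N(|v_i|-1)^2\ge\frac23\cdot\frac L9=\frac N{81}.
\]
This holds for every nonzero vector of $V$. Applying it to $(\|v\|_1/\|v\|^2)\,v$ gives $\|v\|_1^2/\|v\|^2\le80N/81$.\qed

\section{Proofs in Section~\ref{sec:ortho}}

\subsection{Proof of Lemma~\ref{lem:solve}}

We use the ellipsoid method in the following form \cite[Chapter~4]{GLS}. Suppose that a convex body has a weak membership oracle, contains a known ball of radius $\rho$, and lies in a known ball of radius $\rho'$. Then a linear function can be minimized over it to additive error $\nu$ in time polynomial in the input size and the encoding lengths of $\rho,\rho',\nu$. A small step toward the center of the inner ball makes the answer exactly feasible.

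Call $u^Tx_i$ or $F_Z(x_i)$ the \emph{output} at $x_i$, and call $\|u\|$ or $\frac12\tr Z$ the \emph{cost}. In both programs, the absolute value of the output is at most $\|x_i\|$ times the cost.

If $I_s$ is empty or $\ell(0)=0$, then zero is optimal. Otherwise, lower semicontinuity gives a constant $t_0>0$ with $\ell(t_0)\ge t_0$. Fix $i\in I_s$. Either the output at $x_i$ is at most $t_0$, or the cost is at least $t_0/\|x_i\|$. So the optimum is at least $t_0\min\{1,\beta/\|x_i\|\}$, and an additive error $\eta2^{-\mathrm{poly}}$ suffices.

Make the objective linear by adding a variable for a lower bound on each output, and variables for upper bounds on each loss term and on the cost. Fix a constant $t_1$ with $\ell(t_1)<\infty$. The point $Z=\tau I$ has outputs $\tau\|x_i\|/2$. On orthogonal separable data, $u=\tau\sum_{j\in I_s}x_j$ has outputs at least $\tau\|x_i\|^2$. For some $1\le\tau\le2^{\mathrm{poly}}$, all these outputs exceed $t_1+2$. This gives a known feasible ball of radius $2^{-\mathrm{poly}}$ on which the objective is at most $2^{\mathrm{poly}}$. As $\ell\ge0$, it also bounds the cost and the outputs of an optimum. We may therefore intersect the feasible set with a ball of radius $2^{\mathrm{poly}}$, and the cited result applies.\qed

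\section{Proofs in Section~\ref{sec:neg}}

\subsection{Proof of Lemma~\ref{lem:jensen}}

The case $h=0$ is trivial, so normalize $\E\|h\|^2=1$. Then $\E\|h\|=\E(\sum_j\theta_jG_j^2)^{1/2}$, where the $G_j$ are independent standard Gaussians and $\theta$ lies in the simplex. This is a concave symmetric function of $\theta$, so it is largest when all $\theta_j=1/d$. The variable $Y=\frac1d\sum_jG_j^2-1$ has first three moments $0$, $2/d$ and $8/d^2$. The fourth derivative of the square root is negative, so Taylor's theorem gives
\[
\E\sqrt{1+Y}\le\E\Big[1+\frac Y2-\frac{Y^2}8+\frac{Y^3}{16}\Big]=1-\frac1{4d}+\frac1{2d^2}.
\]
For $d\ge4$, this is at most $1-1/(8d)=1-4\eta$.\qed

\subsection{Finite precision in Theorem~\ref{thm:neg}}\label{app:bits}

The matrix $Z_s$ is rational with polynomially many bits. So in Proposition~\ref{prop:round}, $T$ and every nonzero $\sigma_i$ are at least $2^{-\mathrm{poly}}$. If $\sigma_i=0$, then $F_Z(x_i)=0$ and every positive network meets the required bound. Multiplying $k$ by four leaves half of each Chebyshev margin unused. Hence the weights may be sampled to polynomially many bits before they are projected.

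To return to the original parameters, take $(u_j,|\alpha_j|)=(w_j/t_j,t_j)$ with a rational $t_j$ close to $\sqrt{\|w_j\|}$. This preserves the function exactly. The spare factor $1-\eta$ in \eqref{eq:q} absorbs the change in $R$, as well as the error in evaluating objectives and in rounding $q_s$ upward.

\section{Proofs in Section~\ref{sec:geo}}\label{app:geo}

\subsection{Proof of Proposition~\ref{prop:printed}}

Let the vertex set be $[N]$. Use an orthonormal basis consisting of $e_0$, $e_*$, and one vector $e_{uv}=e_{vu}$ for each edge. Put $K=N^2$, $M=2(N+1)(K+1)^N$ and $\sigma_{vu}=\sign(v-u)$. For $v\in[N]$ and $t\in[K]$, define
\[
x_{v,t}=e_*+M\sum_{u\sim v}t^u\,(Ne_{uv}-\sigma_{vu}e_0).
\]
Give $x_{v,t}$ the label $-1$, and give both points $x_{v,t}\pm e_0$ the label $1$. All entries have polynomially many bits, and $e_*^Tx=1$ for every sample $x$.

\emph{Upper bound.} For each class $I$ of an optimal coloring, let
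\[
w_I=e_0+\frac1N\sum_{v\in I}\sum_{u\sim v}\sigma_{vu}e_{uv}.
\]
Then $w_I^Tx_{v,t}$ is an even integer, and it is zero when $v\in I$. The numbers $w_I^T(x_{v,t}\pm e_0)$ are odd integers. Let
\[
\Lambda(z)=(z+1)_+-2(z)_++(z-1)_+=(1-|z|)_+.
\]
The function $1-2\sum_I\Lambda(w_I^Tx)$ has margin at least $1$ on every sample. On the samples it equals a network built from the weights $e_*$, $w_I$ and $w_I\pm e_*$, each of norm at most $2$. Thus $P\le1+16\chi\le17\chi$.

\emph{Lower bound.} The second difference of the neuron $(w^Tx)_+$ along $x_{v,t}-e_0,\ x_{v,t},\ x_{v,t}+e_0$ is
\[
\Delta_w(v,t)=\big(|w^Te_0|-|w^Tx_{v,t}|\big)_+\in[0,\|w\|].
\]
A feasible network $f$ with weights $w_j$ has second difference at least $4$ on each such triple. Hence
\begin{equation}\label{eq:cover}
\sum_j\Delta_{w_j}(v,t)\ge4\qquad\text{for all }v,t.
\end{equation}
In particular, $P\ge4$.

Let $I(w)$ be the set of vertices $v$ such that $\Delta_w(v,t)>0$ for more than $N$ values of $t$. We claim that $I(w)$ is independent. For $v\in I(w)$, the polynomial $t\mapsto w^Tx_{v,t}$ has degree at most $N$, and its absolute value is less than $|w^Te_0|$ at $N+1$ integers in $[K]$. Each Lagrange basis polynomial for these nodes has coefficients of absolute value at most $(K+1)^N$. Comparing coefficients of $t^u$ and using the choice of $M$, we get
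\[
|Nw^Te_{uv}-\sigma_{vu}w^Te_0|<|w^Te_0|\qquad\text{for all }u\sim v.
\]
Since $\sigma_{uv}=-\sigma_{vu}$, this cannot hold at both ends of an edge. The claim follows.

Now take a nonempty set $S\subseteq[N]$, and let $\alpha(S)$ be the size of its largest independent subset. Summing \eqref{eq:cover} over $v\in S$ and $t\in[K]$ gives
\[
4|S|K\le R(f)\big(\alpha(S)K+N^2\big)\le2R(f)\,\alpha(S)K.
\]
So $\alpha(S)\ge2|S|/P$. Repeatedly removing a largest independent set therefore colors the graph with at most $\lceil(P/2)\ln N\rceil\le P\ln N$ colors.

\emph{Geometric ratio.} Doubling a feasible network makes every margin constraint strict, so the supremum in \eqref{eq:dual} is attained. Let $\lambda^*$ be any optimum. Taking $u=e_*$ in \eqref{eq:H} gives $H_++H_-\ge\sum_i\lambda_i^*=P\ge4$. Inequality \eqref{eq:close} uses only dual feasibility, and it gives $|H_+-H_-|\le1$. Hence $1/2\le c^*\le2$.\qed

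\end{document}
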